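# Distributed Over-the-Air Computing in Large I.I.D. Fading Networks: Relaying Design and Capacity to Within O(log log K)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed over-the-air computing (AirComp) lets $K$ full-duplex devices aggregate their local states without a server. We ask how fast all of them can learn the exact sum, over a large prime field, when arbitrary interactive coding is allowed. Each device has $M$ transmit antennas, one receive antenna and transmit SNR $P$. The channel gains are known globally and are i.i.d. Rician with a common mean and a bounded Rice factor $\kappa\ge0$. For fast fading, with $KP$ between two positive powers of $K$ and $M$ at most polynomial in $K$, we show that the capacity is within $O(\log\log K)$ bits of
$$\min\Big\{M\log(KP),\ \tfrac{M}{M+1}\log\big(KMP(1+\kappa K)\big)\Big\}.$$
At fixed SNR, aggregation therefore becomes faster as devices are added. Single-antenna devices reach about $\frac12\log K$ bits per slot under Rayleigh fading and $\log K$ bits for fixed $\kappa>0$, whereas every single-antenna scheme without relaying has a bounded rate. If $P$ is also bounded away from zero, the same formula holds with high probability on a static channel in two cases: one antenna with $\kappa$ bounded away from zero, or $M\ge\lceil\log K\rceil^6$. For fast fading, we also find the minimum latency of exact aggregation at every word length, up to a factor $1+o(1)$. All results allow unlimited block length, common randomness and an average power constraint.

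## I. Introduction

Each round of a distributed optimization algorithm ends with every device learning an aggregate of all local states. Lin, Gong and Huang [1] proposed to do this in one step. In their distributed AirComp, all devices multicast at once, and each uses at least $K-1$ antennas to align its signal at all of its peers. The latency then stays constant as the network grows. This leaves a basic question: at a given SNR and array size, how fast can a large network aggregate by any method?

Earlier work suggests that constant speed is the best one can hope for. Compute-and-forward [2] delivers an exact sum to one receiver, at a rate set by the weakest link. Opportunistic scheduling keeps that rate from vanishing as $K$ grows [3], and transmitter cooperation for computation is studied in [4]. For several receivers that want the same sum, there are results for two-transmitter deterministic networks [5], high-SNR results for two transmitters and two receivers [6], and bounds for wired networks [7], [8]. The closest finite-SNR result is computation alignment [9]. It approximates the sum rate of a fading network to within $O(K^3)$ bits when the receivers may compute any invertible set of functions. We know of no earlier rate for the model of [1] that grows with $K$ at fixed SNR and array size.

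We show that the capacity does grow. Every transmission is heard by $K$ antennas, which together have a $K$-fold array gain. This gain is difficult to use for a sum, because the noise of $K$ separate estimates adds up and cancels it. Noise must be removed before the final addition, yet there is no time to forward all observations to a decoder. Our contributions are as follows.

- **Converse for all interactive codes.** We derive a bound for general channel matrices. It shows that a device must spend part of its receive capacity on hearing the uploads of the others. This produces the factor $M/(M+1)$.
- **Design for fast fading.** We group slots whose channels differ only in their averages over small clusters of devices. Each device forwards one number per group, and these numbers suffice to decode every cluster sum with almost the full array gain. In the polynomial parameter range of Assumption 1, the rate meets the converse to within $O(\log\log K)$ bits.
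- **Designs for static channels.** For SNR bounded away from zero, the same accuracy is reached with high probability on one channel realization. This needs either one antenna and a Rice factor bounded away from zero, or at least $\lceil\log K\rceil^6$ antennas. The second case contains the antenna regime of [1].
- **Latency of distributed optimization.** Under fast fading, at fixed SNR and word length, the optimal single-antenna latency tends to one slot per coordinate for Rayleigh fading and half a slot for fixed $\kappa>0$. One slot is the latency that [1] obtains, for a noisy average, with $K-1$ antennas.

Several tools are borrowed. Matching time slots comes from ergodic alignment [10], [9], [11], and matching them across two hops from [12]. Forwarding quantized observations to form a virtual array comes from [13], and matched-filter relaying from [14]. Assigning different chunks of the sum to different devices is standard in wired all-reduce [8]. The converse is in the spirit of the genie bounds for full-duplex networks in [15].

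Section II gives the model and the main results, and Section III the converse. Sections IV and V present the designs for fast fading and static channels. Section VI treats distributed optimization, and Section VII concludes.

## II. Overview of Exact Distributed AirComp

### A. System Model

There are $K$ full-duplex devices, each with $M$ transmit antennas and one receive antenna. Stacking all inputs and outputs, slot $t$ is described by
$$\mathbf y(t)=\mathbf H(t)\mathbf x(t)+\mathbf z(t),\qquad \mathbf H=\mu\mathbf 1\mathbf 1^{T}+\mathbf G\in\mathbb C^{K\times KM}.\tag{1}$$
The matrix $\mathbf G$ and the noise are *standard Gaussian*, meaning that their entries are i.i.d. $\mathcal{CN}(0,1)$. The Rice factor is $\kappa=\mu^2$, with $\mu\ge0$, and $\kappa=0$ gives Rayleigh fading.

As in [1], self-interference is cancelled perfectly. A device can add any known function of its own input to its output, so the gains from a device to itself do not affect capacity. We fill them with entries distributed like the others.

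Under *fast fading*, $\mathbf H(t)$ is i.i.d. over slots and becomes known to all devices at time $t$. On a *static channel*, $\mathbf H$ is drawn once and is known to all devices. The static case corresponds to coding within one round of [1].

**Assumption 1.** For a fixed constant $A\ge1$,
$$K^{1/A}\le KP\le K^{A},\qquad M\le K^{A},\qquad 0\le\kappa\le A.$$

This covers every fixed SNR, and also SNRs as low as $K^{-1+1/A}$. Logarithms are base 2, $K$ is large, and $\nu=\lceil\log K\rceil$. Implied constants depend only on $A$, and $\tilde O(\cdot)$ hides a factor $\nu^{O(1)}$. Put
$$L=\log(KP),\qquad B=\log\big(M(1+\kappa K)\big),\qquad \Gamma=2^{L+B}.$$
Then $L=\Theta(\nu)$ and $B=O(\nu)$.

### B. Performance Metric and Main Results

Device $k$ holds $s_k\in\mathbb F_q^D$, with $q$ prime. Its input $\mathbf x_k(t)$ may be any function of $s_k$, its past outputs, the known channels and common randomness. For every data tuple, we require $\frac1T\sum_{t\le T}\mathsf E\|\mathbf x_k(t)\|^2\le P$. After $T$ slots, every device must output $S=\sum_k s_k$.

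A rate $R$ is achievable if there are codes with $D\log q/T\to R$ whose worst-case error probability tends to zero as $T\to\infty$. The *capacity* $C$ is the supremum of achievable rates. Define
$$C^\circ=\min\Big\{ML,\ \frac{M}{M+1}(L+B)\Big\}.$$

**Theorem 1 (Fast fading).** Under Assumption 1, for every prime $q\ge\Gamma$,
$$C^\circ-O(\log\log K)\le C\le C^\circ+O(1).$$

**Theorem 2 (Static channel).** Suppose Assumption 1 holds, $P\ge1/A$, and $q\ge\Gamma$ is prime. Suppose also that either

- (a) $M=1$ and $\kappa\ge1/A$, or
- (b) $M\ge\nu^6$.

Then $|C-C^\circ|=O(\log\log K)$ with probability tending to one as $K\to\infty$.

The table gives the leading term under fast fading at fixed SNR. The last column follows from (4) below and applies to the designs of [1], with any coding added.

| Transmit antennas | $\kappa=0$ | Fixed $\kappa>0$ | Upper bound without relaying |
|---|---|---|---|
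| $1$ | $\frac12\log K$ | $\log K$ | $O(1)$ |
| Fixed $M$ | $\frac{M}{M+1}\log K$ | $\frac{2M}{M+1}\log K$ | $O(1)$ |
| $K-1$ | $2\log K$ | $3\log K$ | $\log K+O(1)$ |

## III. Converse Bounds

Let $\mathbf H_k$ be the $K\times M$ block of columns of device $k$, and let $\mathbf h_{\ell k}$ be its $\ell$-th row. Split the devices into a set $\mathcal F$ of size $f$ and its complement $\mathcal A$ of size $a$, where $a>fM$. Let $\mathbf H_{\mathcal{AF}}$ be the channel from $\mathcal F$ to $\mathcal A$, and define
$$\delta(\mathbf H)=\log\frac{\prod_{k\in\mathcal F}\det(\mathbf H_k^H\mathbf H_k)}{\det(\mathbf H_{\mathcal{AF}}^H\mathbf H_{\mathcal{AF}})},$$
with $\delta=0$ if $f=0$. We write $\mathsf H$ and $\mathsf h$ for entropy and differential entropy, and $s_{-k}$ for the data of all devices except $k$. The next bound also applies to integer sums.

**Proposition 1.** Take a sequence of codes with vanishing error probability, for which $S$ has at most $2^{TW}$ possible values. Suppose some distribution of the data satisfies $\mathsf H(s_k|s_{-k})\ge TU$ and $\mathsf H(S|s_k)\ge TV$ for all $k$. If $\mathbf H_{\mathcal{AF}}$ has full column rank almost surely, then $\delta\ge0$ and
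$$U\le M+M\,\mathsf E\log\big(1+P\|\mathbf H_k\|_F^2/M\big),\tag{2}$$
$$aV+fU-W\le a+a\,\mathsf E\log\big(1+2P\|\mathbf H\|^2\big)+\mathsf E\,\delta(\mathbf H).\tag{3}$$
If no input depends on past outputs, then for all $\ell\ne k$,
$$U\le1+\mathsf E\log\big(1+P\|\mathbf h_{\ell k}\|^2\big).\tag{4}$$
On a static channel, the expectations are omitted.

*Proof.* See Appendix B.

**Lemma 1.** Under Assumption 1 and fast fading, the quantities in Proposition 1 satisfy
$$U\le M\big(L+O(1)\big),\qquad V+\frac UM\le L+B+O(1)+\frac{4U+2W}{K}.\tag{5}$$
On a static channel, (5) holds with probability tending to one if each $O(1)$ is replaced by $O(\log\nu)$.

*Proof.* See Appendix C.

For independent uniform data over $\mathbb F_q$, we may take $U=V=W$ arbitrarily close to $R$. The second inequality in (5) gives $R\le\frac{M}{M+1}(L+B)+O(1)$. The term $ML$ is the smaller one in $C^\circ$ only if $M<B/L=O(1)$, and then the first inequality gives $R\le ML+O(1)$. This proves the upper bound in Theorem 1. The static form of (5) proves the upper bound in Theorem 2 in the same way.

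## IV. Relaying Design for Fast Fading

### A. Three-Stage Protocol

All of our designs use one code. Identify the unit square $\mathcal Q\subset\mathbb C$ centred at zero with the group $\mathbb C/\mathbb Z[\mathrm i]$.

**Lemma 2 (Modulo code).** Let $0<\sigma<1$, let $q\ge1/\sigma$ be prime, and let $n$ be large. There is a homomorphism $\mathcal E:\mathbb F_q^d\to\mathcal Q^n$ with $d\log q\ge n(\log\sigma^{-2}-7)$ and the following property. The message $s$ can be decoded from $\mathcal E(s)+\mathbf e$ modulo $\mathbb Z[\mathrm i]^n$ whenever
$$\frac1n\sum_{i=1}^n\min\{1,|e_i|^2\}\le\sigma^2.\tag{6}$$

*Proof.* See Appendix D.

As in [2], each codeword is shifted modulo $\mathbb Z[\mathrm i]^n$ by a fresh uniform dither. The resulting symbols, always denoted by $u$, are i.i.d. uniform on $\mathcal Q$ whatever the data. They have mean zero and variance $1/6$. A receiver that observes a sum of such words plus $\mathbf e$ removes the dithers and decodes the sum of the messages.

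We say that $\mathbf e$ has *level* $\sigma^2$ if (6) holds with probability tending to one as $n\to\infty$. For i.i.d. errors, it is enough that $\mathsf E\min\{1,|e_i|^2\}<\sigma^2$. Level $2^{-8}$ supports one bit per symbol.

The data are cut into equal chunks, each assigned to a device called its *collector*. The protocol has three stages.

1. **Collection.** The collector learns the sum of its chunk.
2. **Spreading.** It passes this sum to a group of *helpers*.
3. **Broadcast.** The helpers jointly beamform the sum to all devices.

**Lemma 3 (Multicast beam).** Fix a group of $K_h\ge K/\nu^{15}$ devices with $K_hM(1+\kappa K)\ge4\nu^2K$. Except with probability $e^{-\Omega(\nu^2)}$, there is a beamformer $\mathbf p$ on the group's antennas that uses power at most $P$ per member and satisfies $|(\mathbf H\mathbf p)_\ell|^2\ge\Gamma/\nu^{O(1)}$ for every $\ell$.

*Proof.* See Appendix E.

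We now account for the rates. Consider a round of $T$ main slots and $O(T/\nu)$ overhead slots. A fraction $\theta$ of the main slots are *uplink slots*, in which all devices send data. Suppose that each uplink slot yields $m(L-\Delta)$ bits of sums, where $\Delta=O(\log\nu)$, and that the uplink signals reach each device with power $\tilde O(KP)$.

The helpers broadcast the sums of the previous round in all main slots. By Lemma 3, the broadcast error has level $\tilde O(KP/\Gamma)$ in uplink slots and $\tilde O(1/\Gamma)$ in the others. Under fading, the exceptional event of Lemma 3 adds only $e^{-\Omega(\nu^2)}$ to these levels.

After enlarging $\Delta$, the two broadcast rates are at least $B-\Delta$ and $L+B-\Delta$. Every device decodes the broadcast and subtracts it before processing the uplink signals. Setting $\theta=U/(m(L-\Delta))$, we can collect $U$ bits and broadcast $V$ bits per main slot whenever
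$$U\le m(L-\Delta),\qquad V+\frac Um\le L+B-2\Delta.\tag{7}$$

Over many rounds, the loss in the first and last rounds vanishes. Any signal of power $\tilde O(P)$ in the main slots or in the forwarding of uplink signals may be scaled down to power $P/4$. This multiplies error levels by $\nu^{O(1)}$ and so changes $\Delta$ by $O(\log\nu)$. Decoding errors have vanishing probability and leave all powers bounded, so they do not affect the power constraint.

### B. Channel Matching and Data Transport

Call a sequence *negligible* if, for every $\eta>0$, the fraction of its terms larger than $\eta$ in norm tends to zero in probability. Sums of negligible sequences are negligible, as are their products with identically distributed coefficients. Adding a negligible sequence changes the left side of (6) by $o(1)$.

**Lemma 4 (Channel matching).** Consider $n$ independent repetitions of a finite pattern of virtual slots. Their matrices $\hat{\mathbf H}$ come from common randomness. Within a pattern they may be dependent, but each has the law of $\mathbf H$. Suppose the inputs $\hat{\mathbf x}$ are fixed in advance and have bounded average energy.

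Using the same number of real slots and no more energy, the devices can obtain the outputs $\hat{\mathbf H}\hat{\mathbf x}+\mathbf z$ up to a negligible error, where $\mathbf z$ is independent standard Gaussian noise.

*Proof.* See Appendix F.

We may therefore prescribe how the channels within a pattern depend on one another. A first use is a slow but reliable way to move bits.

**Lemma 5 (Transport).** For any permutation $\pi$, all devices $k$ can simultaneously send separate messages to $\pi(k)$ at a positive constant rate, using power $O(1/K)$.

*Proof.* See Appendix G.

### C. Collection by Cluster Alignment

Put $m=\min\{M,\nu\}$ and $g=\nu^2$. Partition the devices into $\lfloor K/(2m(g+1))\rfloor$ clusters of nearly equal size. Cluster $i$ then has $n_i=O(\nu^3)$ members. Each device sends data on $m$ antennas, indexed by $\alpha$.

A pattern consists of slots $t=0,1,\dots,g$. Draw one standard Gaussian matrix, with columns $\mathbf G_{k\alpha}$. Let $\bar{\mathbf G}_{i\alpha}$ be the average of these columns over the devices $k$ in cluster $i$. Also draw independent standard Gaussian vectors $\boldsymbol\varphi_{i\alpha t}\in\mathbb C^K$.

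For $k$ in cluster $i$, prescribe column $(k,\alpha)$ of $\hat{\mathbf H}(t)$ to be
$$\big(\mu\mathbf 1+\mathbf G_{k\alpha}-\bar{\mathbf G}_{i\alpha}\big)+\frac{\boldsymbol\varphi_{i\alpha t}}{\sqrt{n_i}}.\tag{8}$$
Unused columns are drawn independently. A Gaussian sample mean is independent of the deviations from it, and (8) replaces that mean by an independent copy. Hence each $\hat{\mathbf H}(t)$ has the law of $\mathbf H$, and Lemma 4 applies.

In slots $t\ge1$, antenna $(k,\alpha)$ sends $\sqrt{P/m}\,u_{k\alpha t}$, where each triple $(k,\alpha,t)$ has its own codeword. In slot $0$ it sends $\sqrt{P/m}\,u_{k\alpha0}$, where
$$u_{k\alpha0}=-\sum_{t=1}^g u_{k\alpha t}.$$
The average transmit power is at most $P$, and the received power in each slot is $O(gKP)$.

Each device adds up its $g+1$ outputs. The bracket in (8) does not depend on $t$, so its contribution cancels. The vector of these sums is
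$$\mathbf r=\sqrt{\frac Pm}\sum_{i,\alpha,t}\frac{\boldsymbol\varphi_{i\alpha t}}{\sqrt{n_i}}\,\xi_{i\alpha t}+\sum_{t=0}^g\mathbf z(t),\qquad \xi_{i\alpha t}=\sum_{k\in\text{cluster }i}u_{k\alpha t}.\tag{9}$$

The matrix $\boldsymbol\Phi$ with columns $\boldsymbol\varphi_{i\alpha t}$ is standard Gaussian, with $K$ rows and at most $K/2$ columns. By (G2) in Appendix A, $\mathsf E(\boldsymbol\Phi^H\boldsymbol\Phi)^{-1}\preceq\frac2K\mathbf I$. The least-squares estimate of each cluster sum $\xi_{i\alpha t}$ from $\mathbf r$ thus has error variance at most
$$\frac{m\,n_i}{P}\,(g+1)\,\frac2K=O\Big(\frac{\nu^6}{KP}\Big).\tag{10}$$

To bring $\mathbf r$ to the collector, each device clips the real and imaginary parts of its entry to $[-K^c,K^c]$ and rounds them to multiples of $K^{-c}$. Since $\mathsf E\|\mathbf r\|^2\le K^{O(1)}$, a large constant $c$ makes the probability of any clipping at most $1/(KP)$. It also makes the norm of the rounding error at most one.

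Rounding therefore changes a least-squares coordinate, in squared modulus, by at most the corresponding diagonal entry of $(\boldsymbol\Phi^H\boldsymbol\Phi)^{-1}$. Clipping is 1-Lipschitz, so the matching error remains negligible. The total error still has level $O(\nu^6/(KP))$.

Each of the $K$ devices is the collector for one batch of $n$ patterns. Every device owes every collector $O(\nu n)$ bits. Applying Lemma 5 to the $K$ cyclic shifts delivers them in $O(\nu nK)$ slots, which is a fraction $O(1/\nu)$ of the $(g+1)nK$ uplink slots.

The collector decodes every cluster sum for $t\ge1$, which removes the noise, and then adds the results over the clusters. This yields $m(L-O(\log\nu))$ bits per uplink slot, as required for (7).

### D. Proof of the Lower Bound in Theorem 1

Suppose first that $M(1+\kappa K)\ge4\nu^4$. Give collector $c$ the helpers $c,\dots,c+K_h-1$ modulo $K$, where $K_h=\lceil K/\nu^2\rceil$. Lemma 3 applies to each group. Spreading uses $K_h$ cyclic shifts with $TV/K$ bits each. Since $V=O(\nu)$, it takes $O(T/\nu)$ slots. Hence (7) is achievable.

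Otherwise $B=O(\log\nu)$, and we use no helpers. The collectors take turns sending $\sqrt{KP}\,u$ from one antenna in the non-uplink main slots, which costs average power at most $P$. Each receiver divides by $\sqrt{KP}\,h$, where $h$ is its channel gain. The density of $|h|^2$ is at most one, so with $\beta=1-1/\nu$,
$$\mathsf E\min\Big\{1,\frac{|z|^2}{KP|h|^2}\Big\}\le(KP)^{-\beta}\,\mathsf E|z|^{2\beta}\,\mathsf E|h|^{-2\beta}=O\Big(\frac{\nu}{KP}\Big).$$
These slots carry $L-O(\log\nu)$ bits each, which again gives (7) once $\Delta\ge B$.

Taking $U=V$ in (7) and including the overhead, we achieve
$$\big(1-O(1/\nu)\big)\min\Big\{m(L-\Delta),\ \frac m{m+1}(L+B-2\Delta)\Big\}.\tag{11}$$
Recall that $C^\circ=O(\nu)$ and $L=\Theta(\nu)$. If $m=M$, then (11) is at least $(1-O(\Delta/\nu))C^\circ$. If $m=\nu<M$, the first entry of the minimum exceeds $C^\circ$ and $\frac m{m+1}\ge1-\frac1\nu$. In both cases the rate is at least $C^\circ-O(\log\nu)$. ∎

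## V. Relaying Design for Static Channels

A static channel offers no slots to match. We keep the three-stage protocol and replace its collection and spreading stages.

### A. Single Antenna with Line of Sight

Assume case (a) of Theorem 2, and put $g=\nu^2$. Choose the following disjoint sets:

- the collectors $1,\dots,g$;
- helper groups $\mathcal H_1,\dots,\mathcal H_g$, each of size $K_h=\lceil K/\nu^{15}\rceil$;
- a set $\mathcal R$ of $K_r=\lfloor K/2\rfloor$ relays.

Write $N_h=gK_h=O(K/\nu^{13})$. For a device $k$, collectors $c$ and $t$, a relay $j$ and a helper $\ell$, define
$$\Theta_k(c,t)=\frac1{\sqrt K}\sum_{j\in\mathcal R}H_{cj}G_{tj}^*H_{jk},\qquad w_j=\sum_{c=1}^g\sum_{\ell\in\mathcal H_c}G_{\ell j}^*G_{jc}^*,\qquad F_{\ell c}=\sum_{j\in\mathcal R}H_{\ell j}w_jH_{jc}.$$

**Lemma 6.** With probability tending to one, all entries of $\mathbf G$ have modulus at most $\nu$, and for all indices
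$$\Theta_k(c,t)=\frac{\mu K_r}{\sqrt K}\,1\{c=t\}+O(\nu^4),\qquad |w_j|\le\nu^4\sqrt{N_h},$$
$$F_{\ell c}=K_r\,1\{\ell\in\mathcal H_c\}+O\big(\nu^4\sqrt{KN_h}\big).$$

*Proof.* See Appendix H.

*Collection.* By Lemma 6, each $g\times g$ matrix $\boldsymbol\Theta_k$ is invertible, with $\|\boldsymbol\Theta_k^{-1}\|=O(K^{-1/2})$. Over $g$ uplink slots, device $k$ sends the entries of $\sqrt{KP}\,\boldsymbol\Theta_k^{-1}\mathbf u_k$. Here $\mathbf u_k$ holds one code symbol for each collector. The transmit power is $O(P)$. The signals of different devices are independent with mean zero, so the received power is $\tilde O(KP)$.

After all uplink slots are over and the broadcast has been subtracted, one overhead slot is used for each set of $g$ uplink slots. In it, relay $j$ sends $K^{-1/2}\sum_{t=1}^gG_{tj}^*\,y_j(t)$, which has power $\tilde O(P)$. By the definition of $\boldsymbol\Theta_k$, collector $c$ receives
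$$\sqrt{KP}\sum_ku_{kc}+\text{noise}.$$
The noise variance is $1+K^{-1}\sum_{j,t}|H_{cj}G_{tj}|^2=\tilde O(1)$. The error level is thus $\tilde O(1/(KP))$, and each uplink slot yields $L-O(\log\nu)$ bits.

*Spreading.* In one slot, every collector $c$ sends $u_c/\nu$. In a second slot, relay $j$ sends its observation multiplied by $K^{-3/4}w_j$. Both powers are $o(1)$, and hence below $P$. Helper $\ell\in\mathcal H_c$ divides its output by $K^{-3/4}K_r/\nu$.

By Lemma 6, the result is $u_c$ plus an error of variance
$$O\Big(\frac{g\nu^8N_h}{K}+\frac{\nu^{12}N_h}{K}+\frac{\nu^2}{\sqrt K}\Big)=o(1).$$
The three terms come from gain errors, forwarded noise and local noise. Two slots therefore move one bit of each of the $g$ chunks, and spreading takes $O(TV/g)=O(T/\nu)$ slots.

Lemma 3 holds for all $g$ groups with probability tending to one. Hence (7) is achievable with $m=1$, and (11) proves case (a).

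### B. Polylogarithmic or Larger Arrays

Assume case (b), and put $g=\nu^3$. Form $g$ disjoint helper groups, each containing one collector. Their common size $K_h$ is the largest power of two not exceeding $K/g$. Collection and spreading will fit entirely in the overhead slots.

*Collection.* Since $M-1\ge\nu g$, (G1) in Appendix A lets device $k$ deliver $32\,u_{kc}$ to every collector $c$ at once. The power is $O(g/M)=o(1)$. Collector $c$ receives $32\sum_ku_{kc}$ plus unit noise, so each collector obtains one bit per slot.

*Spreading.* The number of informed members in each group is doubled repeatedly. When $j$ members of group $c$ are informed, they deliver $32\,u_c$ to $j$ new members. They also deliver zero to the $(g-1)j$ new members of the other groups. Since $jM-1\ge\nu gj$, (G1) makes this possible with total power $O(1/M)$. Each doubling moves one bit per chunk per slot.

We use (G1) for at most $K+g\nu$ submatrices, each failing with probability $e^{-\Omega(M)}$. To handle $TR$ bits with $R=O(\nu)$, the two stages take $O(\nu TR/g)=O(T/\nu)$ slots. Lemma 3 applies because $K_hM\ge K\nu^3/2$. All main slots are used for broadcast, so the rate is
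$$L+B-O(\log\nu)\ge C^\circ-O(\log\nu).$$
This proves case (b) and completes the proof of Theorem 2. ∎

## VI. Application to Distributed Optimization

In an optimization round, each local state is a vector of $b$-bit words, $s_k\in\{0,\dots,2^b-1\}^D$, and every device needs the sum over the integers. Let $\tau(b)$ be the infimum of $\lim T/D$ over code sequences with $D\to\infty$ and vanishing worst-case error probability.

**Theorem 3 (Latency per coordinate).** Under Assumption 1 and fast fading, uniformly in $b\ge1$,
$$\tau(b)=\Big(1+O\Big(\frac{\log\log K}{\log K}\Big)\Big)\max\Big\{\frac{b}{ML},\ \frac{b+\log K+b/M}{L+B}\Big\}.$$

*Proof.* See Appendix I.

The term $b+\log K$ is the length of the sum, and $b/M$ is the cost of hearing the uploads. For $M=1$ and fixed $P$ and $b$, the latency tends to $1$ if $\kappa=0$ and to $1/2$ if $\kappa>0$ is fixed. The digital time-division benchmark in [1], by comparison, has a latency that grows linearly in $K$.

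Exact aggregation also removes the subgradient bias that [1] identifies for MMSE beamforming. Let each device independently round its subgradient, with entries in $[-\Lambda,\Lambda]$, without bias to $2^b$ equally spaced values. Apart from decoding errors, all devices obtain the same unbiased average, with added variance at most $D\Lambda^2/(K(2^b-1)^2)$. From a common starting point, they can then run centralized stochastic dual averaging with identical states.

## VII. Concluding Remarks

In the i.i.d. fading model, the devices of a distributed AirComp network also form a large antenna array, and relaying makes this array available for exact aggregation. We have determined the resulting capacity to within $O(\log\log K)$ bits under fast fading and in two static regimes.

These are asymptotic limits. The matching in Lemma 4 needs block lengths that grow very rapidly with $K$, and we have not optimized the polylogarithmic factors. The additional gain for $\kappa>0$ uses the common line-of-sight mean in (1).

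Three questions remain open. We do not know whether the $\log\log K$ loss is necessary. We have not determined the static capacity for $2\le M<\nu^6$. Finally, we do not know whether the single-antenna capacity grows with $K$ on a static Rayleigh channel.

## Appendix

### A. Gaussian Preliminaries

We use three standard facts.

**(G1)** A standard Gaussian $r\times n$ matrix $\mathbf X$ has $\mathsf E\|\mathbf X\|^2=O(r+n)$. If $n\ge\nu r$, then $\mathbf X\mathbf X^H\succeq\frac n2\mathbf I$ except with probability $e^{-\Omega(n)}$. See [16, Thm. 5.39]; its net argument also applies over $\mathbb C$.

Restricting the inputs of $n+1$ antennas to $\mathbf 1^\perp$ removes the mean in (1) and leaves such a matrix. On the event above, these antennas can therefore produce any vector $\mathbf v$ at $r$ given receivers, with energy at most $2\|\mathbf v\|^2/n$.

**(G2)** A standard Gaussian $n\times r$ matrix $\mathbf X$ satisfies $\mathsf E(\mathbf X^H\mathbf X)^{-1}=\mathbf I/(n-r)$ for $n>r$. For $n\ge r$, it satisfies $\mathsf E\ln\det(\mathbf X^H\mathbf X)=\sum_{i=0}^{r-1}\psi(n-i)$ [17]. Here $\psi$ is the digamma function, and $\psi(j)\ge\ln j-1$.

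**(G3)** A polynomial $X$ of degree at most four in independent Gaussian variables has $\mathsf E|X|^4=O((\mathsf E|X|^2)^2)$. For $t\ge2$, it differs from its mean by more than $t$ standard deviations with probability $e^{-\Omega(\sqrt t)}$ [18, Thms. 5.10 and 6.7].

### B. Proof of Proposition 1

All information quantities are conditioned on the common randomness and the whole channel sequence. Fano's inequality gives $\mathsf H(S|y_\ell^T,s_\ell)=o(T)$ for every $\ell$. We often use $\log(1+xy)\le\log(1+x)+\log(1+y)$ for $x,y\ge0$.

*Step 1: one transmitter.* Given $s_{-k}$ and all past outputs $\mathbf y^{t-1}$, every input except $\mathbf x_k(t)$ is known. Also, $S$ and $s_{-k}$ determine $s_k$. Hence
$$TU-o(T)\le I(s_k;\mathbf y^T|s_{-k})=\sum_tI_k(t),\tag{12}$$
where
$$I_k(t)=I\big(\mathbf x_k(t);\mathbf H_k(t)\mathbf x_k(t)+\mathbf z(t)\,\big|\,s_{-k},\mathbf y^{t-1}\big).$$

Let $p_{kt}$ be the mean of $\|\mathbf x_k(t)\|^2$ given the channels and the common randomness. The Gaussian entropy bound and concavity give
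$$I_k(t)\le M\,\mathsf E\log\Big(1+\frac{\|\mathbf H_k(t)\|_F^2\,p_{kt}}{M}\Big)\le M\,\mathsf E\log\Big(1+\frac{P\|\mathbf H_k\|_F^2}{M}\Big)+M\,\mathsf E\log\Big(1+\frac{p_{kt}}P\Big).$$
The last term has time average at most $M$, which proves (2).

If inputs do not depend on past outputs, $s_{-k}$ alone determines the other inputs. The same argument with the single output $y_\ell^T$ then proves (4).

*Step 2: removing the sum.* For each $\ell$, we have $I(S;y_\ell^T|s_\ell)\ge TV-o(T)$. Therefore
$$\sum_{\ell\in\mathcal A}\mathsf h(y_\ell^T|s_\ell)-aTV+o(T)\ge\sum_{\ell\in\mathcal A}\mathsf h(y_\ell^T|s_\ell,S)\ge\mathsf h(\mathbf y_{\mathcal A}^T|s_{\mathcal A},S)\ge\mathsf h(\mathbf y_{\mathcal A}^T|s_{\mathcal A})-TW.\tag{13}$$

*Step 3: what $\mathcal A$ must hear.* Conditioning reduces entropy, so
$$\mathsf h(\mathbf y_{\mathcal A}^T|s_{\mathcal A})\ge\sum_t\mathsf h(\mathbf y_{\mathcal A}(t)|s_{\mathcal A},\mathbf y^{t-1}).$$
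Fix $t$, subtract the known inputs of $\mathcal A$, and apply the QR decomposition of $\mathbf H_{\mathcal{AF}}$. After a unitary rotation, the output consists of pure-noise coordinates and the $M$-dimensional blocks
$$\mathbf v_k=\sum_{j\in\mathcal F,\ j\ge k}\mathbf R_{kj}\mathbf x_j+\mathbf z_k',\qquad k\in\mathcal F.$$

Apply the chain rule in decreasing order of $k$, and condition the $k$-th term on $s_{-k}$ as well. The blocks $\mathbf v_j$ with $j>k$ are then known signals plus independent noise. Thus
$$\mathsf h(\mathbf y_{\mathcal A}(t)|s_{\mathcal A},\mathbf y^{t-1})\ge a\log(\pi e)+\sum_{k\in\mathcal F}I_k'(t),$$
where $I_k'(t)=I(\mathbf x_k;\mathbf R_{kk}\mathbf x_k+\mathbf z_k'\,|\,s_{-k},\mathbf y^{t-1})$.

Put $\boldsymbol\Sigma_k=\mathbf H_k^H\mathbf H_k$ and $\boldsymbol\Sigma_k'=\mathbf R_{kk}^H\mathbf R_{kk}$. Then $\boldsymbol\Sigma_k\succeq\boldsymbol\Sigma_k'\succ0$ and $\prod_k\det\boldsymbol\Sigma_k'=\det(\mathbf H_{\mathcal{AF}}^H\mathbf H_{\mathcal{AF}})$. In particular, $\delta\ge0$.

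The channels defining $I_k$ and $I_k'$ are equivalent to adding Gaussian noise of covariance $\boldsymbol\Sigma_k^{-1}$ and $\boldsymbol\Sigma_k'^{-1}$, respectively, to $\mathbf x_k$. The second noise equals the first plus an independent term, and adding an independent term cannot reduce differential entropy. Hence
$$I_k'(t)\ge I_k(t)-\mathsf E\log\frac{\det\boldsymbol\Sigma_k}{\det\boldsymbol\Sigma_k'}.$$
Summing over $k$ and $t$ and using (12),
$$\mathsf h(\mathbf y_{\mathcal A}^T|s_{\mathcal A})\ge aT\log(\pi e)+fTU-T\,\mathsf E\delta-o(T).\tag{14}$$

*Step 4: power.* Let $p_t=\sum_kp_{kt}$. The total received power in $\mathcal A$ is at most $a+\|\mathbf H(t)\|^2p_t$. Since $a\ge K/2$, the argument of Step 1 gives
$$\sum_{\ell\in\mathcal A}\mathsf h(y_\ell^T|s_\ell)\le aT\big[\log(\pi e)+\mathsf E\log(1+2P\|\mathbf H\|^2)+1\big].$$
Combining this with (13) and (14) proves (3). ∎

### C. Proof of Lemma 1

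We have $\mathsf E\|\mathbf H_k\|_F^2=KM(1+\kappa)$. By (G1), $\mathsf E\|\mathbf H\|^2=O(KM(1+\kappa K))$. Choose $f=\lfloor(K-1)/(M+1)\rfloor$. Then $a\ge fM+1$, $a\ge K/2$, and
$$\frac fa-\frac1M=\frac{f(M+1)-K}{aM}\ge-\frac{M+1}{aM}\ge-\frac4K.$$

Suppose $r=fM\ge1$. By the arithmetic–geometric mean inequality and Jensen's inequality, the numerator in $\delta$ has expected logarithm at most $r\log(K(1+\kappa))$.

Projecting the columns of $\mathbf H_{\mathcal{AF}}$ onto $\mathbf 1^\perp$ can only decrease the denominator. It leaves a standard Gaussian $(a-1)\times r$ matrix. By (G2), the denominator has expected natural logarithm at least $\ln r!-r\ge r\ln(r/e^2)$. Since $r\le K$,
$$\mathsf E\delta\le r\log\frac{e^2(1+\kappa)K}{r}=O(K).$$
Substituting into (2) and (3), applying Jensen's inequality, and dividing (3) by $a$ gives (5).

On a static channel, Markov's inequality shows that the following hold with probability tending to one: $\|\mathbf H\|^2$ and $\|\mathbf H_1\|_F^2$ are at most $\nu$ times their means, and $\delta\le K\log\nu$. The same substitution gives the static claim. ∎

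### D. Proof of Lemma 2

Draw a uniform $2n\times d$ matrix $\mathbf M$ over $\mathbb F_q$, and let $\mathcal E(s)=\mathbf Ms/q$ modulo one. For $s\ne0$, this point is uniform on a grid of $q^{2n}$ points.

Place a cube of side $1/q$ around each grid point within distance $2\sigma\sqrt n$ of zero. Since $q\ge1/\sigma$, these cubes lie in a ball of radius $3\sigma\sqrt n$, whose volume is at most $(9\pi e\sigma^2)^n$. If $q^d(9\pi e\sigma^2)^n<1$, a union bound therefore gives a code with minimum distance greater than $2\sigma\sqrt n$ on the torus.

An error satisfying (6) has torus norm at most $\sigma\sqrt n$ and is corrected. The stated rate follows for large $n$ because $9\pi e<2^7$. If that rate is not positive, take $d=0$. ∎

### E. Proof of Lemma 3

Let $N=K_hM$ be the number of antennas in the group.

If $\kappa K\ge1$, the hypothesis gives $\kappa N\ge2\nu^2$. Take $\mathbf p=\sqrt{P/M}\,\mathbf 1$. Each entry of $\mathbf H\mathbf p$ equals $\sqrt{P/M}$ times a $\mathcal{CN}(\mu N,N)$ variable. That variable has modulus at least $\mu N/2$, except with probability $e^{-\kappa N/4}$. The gain is then at least
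$$\kappa PMK_h^2/4\ge\Gamma(K_h/K)^2/8.$$

If $\kappa K<1$, then $N\ge2\nu^2K$ and $\Gamma\le2KMP$. We apply the zero-forcing multicast beamformer of [1] to the whole group. Let $\mathbf p_0$ be the minimum-norm solution of $\mathbf H\mathbf p_0=\mathbf 1$ among the group's inputs in $\mathbf 1^\perp$. By (G1), $\|\mathbf p_0\|^2=O(K/N)$.

By unitary invariance, the direction of $\mathbf p_0$ is uniform in $\mathbf 1^\perp$. Each entry therefore has squared modulus at most $\nu^2\|\mathbf p_0\|^2/(N-1)$, except with probability $e^{-\nu^2/2}$. The power per member is then $O(\nu^2KM/N^2)$. Scaling it to at most $P$ gives gain $\Omega(PMK_h^2/(\nu^2K))$.

In both cases, a union bound over polynomially many receivers or entries completes the proof. ∎

### F. Proof of Lemma 4

Partition the space of channel matrices into cubes of diameter $\eta$. In real slot $t$, the devices find the first unserved virtual slot whose matrix lies in the same cube as $\mathbf H(t)$, and they send its inputs. If there is none, they stay silent. Virtual slots left unserved are assigned artificial noise as their outputs.

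The matching depends only on the channels, so the noises remain independent and standard Gaussian. The real and virtual matrices have the same limiting frequency in every cube, and finitely many cubes carry almost all the probability. The fraction of unserved slots thus tends to zero.

In a served slot, the error has norm at most $\eta\|\hat{\mathbf x}\|$. By the energy bound, this exceeds $\sqrt\eta$ in an expected fraction of slots that tends to zero with $\eta$. Letting $\eta\to0$ slowly with $n$ proves the lemma. ∎

### G. Proof of Lemma 5

Use one antenna per device, and let $\mathbf G$ be $K\times K$ standard Gaussian. Send the same input over the virtual channels $\mu\mathbf 1\mathbf 1^T+\mathbf G$ and $\mu\mathbf 1\mathbf 1^T-\mathbf G$. Half the difference of the outputs is the output of the channel $\mathbf G$ with noise variance $1/2$.

In a first phase, send $\mathbf u/\sqrt K$ through $\mathbf G$ and obtain $\mathbf v$. In a second phase, send $\mathbf v/\sqrt K$ through $\boldsymbol\Pi\mathbf G^H$, where $\boldsymbol\Pi$ is the permutation matrix of $\pi$. This matrix is also standard Gaussian, so Lemma 4 applies to both phases. Each $v_k$ has power $O(1)$, whether or not its slots were served, so the transmit power is $O(1/K)$.

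Up to a negligible error, device $\pi(k)$ receives
$$u_k+\frac1K\big((\mathbf G^H\mathbf G-K\mathbf I)\mathbf u\big)_k+\frac1{\sqrt K}(\mathbf G^H\mathbf z)_k+z'.$$
Every entry of $\mathbf G^H\mathbf G-K\mathbf I$ has mean zero and variance $K$. The error thus has mean zero given $\mathbf u$, and variance $\frac16+\frac12+\frac12<2$. Averaging $2^{10}$ repetitions with independent channels gives level $2^{-8}$. Each device sends one bit per $2^{12}$ slots. ∎

### H. Proof of Lemma 6

An entry of $\mathbf G$ exceeds $\nu$ in modulus with probability $e^{-\nu^2}$.

The collectors, helpers and relays are disjoint. In each of $\Theta_k(c,t)$ and $F_{\ell c}$, the summands for different $j$ therefore involve different entries of $\mathbf G$ and are independent.

A summand of $\sqrt K\,\Theta_k(c,t)$ has mean $\mu\,1\{c=t\}$ and variance $O(1)$. The weight $w_j$ has mean zero and variance $N_h$.

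A summand of $F_{\ell c}$ has mean $1\{\ell\in\mathcal H_c\}$, since only the term $G_{\ell j}^*G_{jc}^*$ of $w_j$ can contribute. Its second moment is $O(N_h)$, by the Cauchy–Schwarz inequality and (G3).

All these quantities are polynomials of degree at most four in Gaussian variables. Apply (G3) with $t=\nu^4$ and take a union bound over the polynomially many indices. ∎

### I. Proof of Theorem 3

Let $\tau^\circ$ be the maximum in the theorem. Its second entry is $\Omega(1)$, so an additive error $O(\log\nu/\nu)$ is also a relative error of that order.

*Achievability.* Let $b'=b+\lceil\log\max_in_i\rceil=b+O(\log\nu)$. Choose a prime $q\ge\max\{\Gamma,2^{\nu b'}\}$. Pack $\lfloor\log q/b'\rfloor$ words into each element of $\mathbb F_q$, allotting $b'$ bits to each word. The packing loses a fraction at most $1/\nu$.

No cluster sum overflows. In Section IV-C the collector decodes each cluster sum separately, so it obtains the exact integer total. This total needs at most $b+\nu$ bits per coordinate. By (7),
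$$\tau(b)\le\big(1+O(1/\nu)\big)\max\Big\{\frac{b'}{m(L-\Delta)},\ \frac{b+\nu+b'/m}{L+B-2\Delta}\Big\}.$$
If $m=M$, this is $(1+O(\log\nu/\nu))\tau^\circ$. If $m=\nu<M$, the first entry is $O(1/\nu)$ times the second, and $b'/m=O((b+\nu)/\nu)$. The same bound follows.

*Converse.* Generate the coordinates independently as follows. Draw $\vartheta$ uniformly from $[0,1]$. Given $\vartheta$, let the top bits of the $K$ words be i.i.d. Bernoulli$(\vartheta)$. Let all lower bits be independent and uniform. Per coordinate, $\mathsf H(s_k|s_{-k})\ge b-1$, and $S$ has at most $K2^b$ values.

Fix $\ell$, and let $N$ be the number of top bits equal to one among the other devices. Without conditioning, $N$ is uniform on $\{0,\dots,K-1\}$. Conditioning on $s_\ell$ at most doubles each of these probabilities, so $\mathsf H(N|s_\ell)\ge\log K-1$.

Now fix $k\ne\ell$. Given $s_\ell$ and the lower bits of all devices except $k$, the sum $S$ determines both $N$ and the lower bits of device $k$. Hence $\mathsf H(S|s_\ell)\ge b+\log K-2$ per coordinate.

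For a code sequence with $T/D\to\tau$, apply (5) with $U$, $V$ and $W$ arbitrarily close to
$$\frac{b-1}{\tau},\qquad\frac{b+\log K-2}{\tau},\qquad\frac{b+\log K}{\tau},$$
respectively. This gives $\tau\ge(1-O(1/\nu))\tau^\circ$. ∎
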